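# What Is the Third Symbol Worth? Optimal Private Compressors for Mini-Batch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressor of *TernaryVote* maps each coordinate of a mini-batch gradient, clipped to $[-c,c]$, to one of three symbols. The probability of its zero symbol does not depend on the data. We ask what this choice costs, and how closely any unbiased coordinate-wise compressor can approach the Gaussian mechanism in the large-batch limit. If the Gaussian mechanism needs variance $\sigma^2$, the existing compressor needs $\sigma^2+c^2/p$ when it sends a fraction $p$ of the coordinates. For $p\le1/5$, we determine the optimal variance over all alphabets within a factor $1+p$, and attain it with three symbols. Privacy costs nothing up to $\sigma^2\approx c^2/(2p)$. Without a sparsity constraint, the third symbol lowers the relative excess variance from $(c/\sigma)^2$ to $(1+o(1))(c/\sigma)^6/32$ as $c/\sigma\to0$. For $k$ symbols the optimal exponent is $4k-6$, and we find the leading constant. We also give matching bounds when $k$ grows, and show that the exponent attainable at density $p$ jumps at $p=1/3,7/15,19/35,\dots$.

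## 1. Introduction

Workers in federated learning must protect their data while sending few bits. A stochastic quantizer can do both, since its rounding error also serves as privacy noise. Jin et al. (2023) analyzed a ternary quantizer from this point of view, and Jin et al. (2024) built *TernaryVote* on it. The latter work observes that when the input is the average of $b$ clipped gradients, one example moves it by at most $2c/b$. The resulting Gaussian differential privacy (GDP) parameter scales as $\sqrt d/b$ in dimension $d$, just as for Gaussian noise.

This observation changes the design problem. A locally private compressor must make all inputs look alike. A mini-batch compressor must be accurate on the whole of $[-c,c]$, but only needs to hide small changes of its input. Gaussian noise is then an exact benchmark, by the Cramér–Rao inequality. The ternary compressor falls short of it, and its zero symbol carries no information about the input. We determine how much of the shortfall is unavoidable.

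**Our contributions.** Let $r=c/\sigma$, and define the *excess* of a compressor to be $V/\sigma^2-1$, where $V$ is its worst-case variance.

- We find the tradeoff between privacy, sparsity and variance within a factor $1+p$, for every privacy level and every density $p\le1/5$. It is attained by a ternary compressor whose zero probability depends on the input.
- For fixed $k\ge3$ and $r\to0$, the least excess with $k$ symbols is asymptotic to $\frac12\big(\frac{k!}{(2k-3)!\,4^{k-2}}\big)^2r^{4k-6}$.
- For all $k\ge C(1+r)$, the least excess is $\exp(-\Theta(k\ln(1+k/r^2)))$. We find the constant in the exponent on both sides of $k\approx r^2$.
- For a fixed density and an unrestricted alphabet, the least excess has order $r^2$, $r^{10}$, $r^{18},\dots$ on consecutive explicit intervals of densities.

## 2. Related Work

**Discrete Privacy Mechanisms**: Agarwal et al. (2018) add binomial noise to quantized gradients. The Poisson binomial mechanism (Chen et al., 2022) averages $k-1$ stochastic signs, and has excess $r^2/(k-1)$ in our setting. Dithered and rounded Gaussian mechanisms (Kalinin & Pagh, 2026; arXiv:2612.45655) inherit the Gaussian guarantee and pay a rounding variance. The discrete Gaussian (Canonne et al., 2020) takes integer inputs and has unbounded support. Chaudhuri et al. (2022) and arXiv:2510.11116 numerically optimize unbiased finite-alphabet mechanisms under local privacy. The closest formulation to ours is that of Guo et al. (2023), who interpolate within an exponential family and bound privacy by the largest Fisher information. To our knowledge, the optimal variance under that criterion has not been determined for any $k\ge3$ or under a sparsity constraint.

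**Privacy and Communication Tradeoffs**: Chen et al. (2020) show that, up to constant factors, only the more stringent of the two constraints matters in local mean estimation. Chen et al. (2023) and Jin et al. (2023) study privacy amplification by data-independent sparsification. Isik et al. (2023) study exact optimality under pure local privacy with shared randomness. We use no shared randomness, and our gain comes from data-dependent sparsification.

**Finite Approximations of the Gaussian**: The Gaussian is the only natural exponential family with constant variance (Morris, 1982), and our lower bounds can be read as quantitative versions of this fact. They start from the Hellinger form of the Cramér–Rao argument (Ibragimov & Has'minskii, 1981). Our constructions start from Gauss–Hermite quadrature, used for channel constellations by Wu & Verdú (2010), and from the smoothing property of lattice Gaussians (Micciancio & Regev, 2007). Ma et al. (2025) use low-rank Toeplitz arguments to obtain a similar two-regime rate for approximation by finite Gaussian mixtures. The new ingredients here are a stability estimate valid for arbitrary compressors (Lemma 1) and a correction that squares the quadrature error (Lemma 2).

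## 3. Problem Setup and Preliminaries

### 3.1 Problem Setup

A *compressor* is a family $W=(W_x)_{|x|\le c}$ of probability laws on $\mathbb R$ such that $W_x$ has mean $x$. Its variance is $V(W)=\sup_x\operatorname{Var}(W_x)$. It has *$k$ symbols* if all $W_x$ are supported on one set of at most $k$ points. It has *density $p$* if $W_x(\{0\})\ge1-p$ for all $x$.

A worker averages $b$ vectors in $[-c,c]^d$ and applies $W$ independently to each coordinate. Neighboring batches differ in one vector. In each coordinate, the pairs of averages that can arise are exactly those in $[-c,c]$ at distance at most $\Delta=2c/b$.

### 3.2 Privacy Measure

Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$, and let $G_\mu=T(N(0,1),N(\mu,1))$ (Dong et al., 2022). Like Jin et al. (2024), we use the Gaussian limit of this curve. Fix $\mu,\sigma>0$ and let
$$d,b\to\infty,\qquad \sqrt d\,\Delta\to\mu\sigma .$$
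A sequence of compressors is *asymptotically $\mu$-GDP* if, for every sequence of neighboring batches, the output laws satisfy $\liminf T(P_d,Q_d)(\alpha)\ge G_\mu(\alpha)$ for all $\alpha\in(0,1)$. Gaussian noise needs variance $\sigma^2$ for this.

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
$$J(W)=\sup_{x\ne z}\frac{4\,\mathsf H^2(W_x,W_z)}{(x-z)^2}.$$
For a smooth family, $J$ is the largest Fisher information. The next theorem, whose proof uses standard arguments, shows that $J$ captures privacy in this limit.

**Theorem 1.**

(i) *Suppose that $J(W)\le\sigma^{-2}$ and $dW_x/dW_z\le e^\varepsilon$ whenever $|x-z|\le\Delta$. For all $d,b$ and $\lambda>1$, the Rényi divergence of order $\lambda$ between neighboring outputs is at most $e^{(\lambda-1/2)\varepsilon}\lambda d\Delta^2/(2\sigma^2)$.*

(ii) *Suppose that $W$ has finitely many symbols and $J(W)\le\sigma^{-2}$. Then there are asymptotically $\mu$-GDP compressors with the same number of symbols, the same density, and variance arbitrarily close to $V(W)$.*

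(iii) *Suppose that $W^{(d)}$ is asymptotically $\mu$-GDP with $v=\liminf V(W^{(d)})<\infty$. Then some compressor $W$ has $J(W)\le\sigma^{-2}$ and $V(W)\le v$. If all $W^{(d)}$ have $k$ symbols, or density $p$, then so does $W$.*

We therefore minimize $V(W)$ subject to $J(W)\le\sigma^{-2}$. Let $V^*(p)$ be the infimum over compressors of density $p$. Let $\sigma^2(1+\eta_k(r))$ be the infimum over compressors with $k$ symbols. By scaling, $\eta_k$ depends only on $r=c/\sigma$.

### 3.3 The Ternary Compressor

For $|x|\le A\le B$, the decoded output of $ternary(x,A,B)$ is $\pm B$ with probability $\frac{A\pm x}{2B}$, and $0$ otherwise. For constant $A>c$, its density is $p=A/B$, its variance is $AB$, and $J=\frac{A}{B(A^2-c^2)}$. Setting $J=\sigma^{-2}$ gives
$$V=\sigma^2+\tau^2,\qquad \tau^2:=c^2/p. \tag{1}$$
Theorem 3 of Jin et al. (2024) corresponds to the more conservative value $\sigma^2=B(A-c)$. We credit their compressor with the better value (1) in all comparisons. Gaussian noise combined with random sparsification gives $\sigma^2+\tau^2-c^2$.

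With two symbols $y_1<y_2$, unbiasedness forces the variance at $x$ to be $(y_2-x)(x-y_1)$, and the Fisher information is its reciprocal. Hence $\eta_2(r)=r^2$. By (1), no constant $A$ improves on two symbols.

## 4. The Proposed Mechanisms

### 4.1 The Optimal Sparse Compressor

We keep the ternary alphabet and let $A$ depend on the input. Set
$$D=\min\Big\{\frac p2,\ \frac12-\frac{\sigma}{2\sqrt{\sigma^2+c^2}}\Big\},\qquad \varrho^2=\frac{c^2}{4D(1-D)},\qquad q=\frac{p-D}{1-D},$$
and use $ternary(x,A(x),B)$ with
$$B=\frac{\varrho}{\sqrt q},\qquad A(x)=B\Big[q+\frac{1-q}{2}\Big(1-\sqrt{1-x^2/\varrho^2}\Big)\Big]. \tag{2}$$
Define the nondecreasing, $1$-Lipschitz function
$$F(s)=\begin{cases}\tau^2,& s\le\tau^2/2,\\[2pt] \dfrac{4s^2}{4s-\tau^2},& s\ge\tau^2/2.\end{cases}$$

**Theorem 2 (Privacy, Sparsity and Variance).** *For all $c,\sigma>0$ and $0<p\le1/5$,*
$$F(\sigma^2)-c^2\ \le\ V^*(p)\ \le\ F\big(\sigma^2+\tfrac34c^2\big)-c^2 .$$
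*The compressor (2) satisfies the upper bound. In particular, its variance is at most $(1+p)V^*(p)$.*

**Remark 1 (Privacy at No Cost).** Without any privacy requirement, the least variance at density $p$ is $\tau^2-c^2$. Theorem 2 shows that $V^*(p)$ has exactly this value when $\sigma^2\le\tau^2/2-\frac34c^2$, and is larger when $\sigma^2>\tau^2/2$. For $\sigma\gg\tau$ we have $F(\sigma^2)\approx\sigma^2+\tau^2/4$. At high privacy and small $p$, the compressor (2) thus matches (1) while sending about a quarter as many coordinates.

**Remark 2 (Training).** The convergence proof for *TernaryMean* (Jin et al., 2024, Theorem 4) uses only that the decoded output is unbiased with variance at most $AB$. It therefore applies to (2), with $AB$ replaced by the upper bound in Theorem 2.

### 4.2 The Value of Each Additional Symbol

**Theorem 3 (Fixed Alphabet).** *For every fixed $k\ge3$, as $r\to0$,*
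$$\eta_k(r)=(\gamma_k^2+o(1))\,r^{4k-6},\qquad \gamma_k=\frac{k!}{\sqrt2\,(2k-3)!\,4^{k-2}} .$$
*In particular, $\eta_3(r)\sim r^6/32$ and $\eta_4(r)\sim r^{10}/12800$.*

**Remark 3 (An Explicit Ternary Compressor).** For $c\le1$, take $B^2=3+\frac34c^2$ and $A(x)=(1+x^2)/B$. The variance is identically $1$, and direct computation gives the Fisher information
$$1+\frac{x^2\,(x^2-\frac34c^2)^2}{\big((1+x^2)^2-B^2x^2\big)\,(B^2-1-x^2)} . \tag{3}$$
The numerator is at most $c^6/16$, and the denominator tends to $2$ as $c\to0$. After rescaling, this compressor attains the constant $1/32$. With $B^2=3$, these probabilities are those of the trinomial tree of Hull & White (1994).

**Theorem 4 (Growing Alphabet).** *There is an absolute constant $C$ such that, for all $r>0$ and $k\ge C(1+r)$,*
$$\ln\frac1{\eta_k(r)}=\Theta\Big(k\ln\Big(1+\frac k{r^2}\Big)\Big).$$
*Moreover, $\ln(1/\eta_k(r))\sim\pi^2k^2/r^2$ when $k/r\to\infty$ and $k/r^2\to0$, while $\ln(1/\eta_k(r))\sim2k\ln(k/r^2)$ when $k/(1+r^2)\to\infty$.*

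**Remark 4.** The optimal excess decays doubly exponentially in the number of bits per coordinate. For the Poisson binomial mechanism, the decay is singly exponential.

## 5. Sparsity Thresholds

The compressor in Remark 3 sends about a third of the coordinates when $c$ is small. No sparser compressor improves on the order $r^2$, whatever its alphabet. This is the first of infinitely many thresholds. Let
$$p_j=1-\frac{(2j)!!}{(2j+1)!!},\qquad (p_0,p_1,p_2,p_3,\dots)=\Big(0,\frac13,\frac7{15},\frac{19}{35},\dots\Big).$$

**Theorem 5.** *Fix $j\ge0$ and $p\in(p_j,p_{j+1})$. As $r\to0$,*
$$V^*(p)/\sigma^2-1=\Theta(r^{8j+2}).$$
*The upper bound is attained with finitely many symbols.*

## 6. Numerical Comparison

Table 1 evaluates our formulas at parameters used by Jin et al. (2024): $b=128$, $p=0.01$, and $d=535{,}818$, the size of their fully connected network including biases. We set $\sigma^2=d\Delta^2/\mu^2$ and compare compressors under the same bound on $J$.

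*Table 1. Worst-case variance in units of $c^2$, rounded to one decimal.*

| $\mu$ | 0.5 | 1 | 2 |
|---|---|---|---|
| Uncompressed Gaussian | 523.3 | 130.8 | 32.7 |
| Constant $A$, by (1) | 623.3 | 230.8 | 132.7 |
| Upper bound for (2) | 549.3 | 161.4 | 99.0 |
| Lower bound at density $p$ | 548.5 | 160.7 | 99.0 |

In the dense case with $r=1/2$, every constant $A$ has excess at least $25\%$. Formula (3) gives an excess below $0.07\%$ with the same number of symbols.

## 7. Limitation

Our optimality statements concern unbiased coordinate-wise compressors without shared randomness, in the limit of Section 3.2. At a finite batch size, a small $J$ is not by itself a privacy guarantee. Theorem 1(i) also needs a bound on likelihood ratios. In particular, when $D=p/2$, one probability in (2) vanishes at each endpoint, and the perturbation used to prove Theorem 1(ii) is required. We do not analyze majority-vote aggregation of the new compressors, and we report no training experiments. Theorem 5 leaves the boundary densities $p=p_j$ open.

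## 8. Conclusion

For mini-batch gradients, the zero symbol of a ternary compressor should depend on the data. In the sparse regime, this change makes three symbols optimal among all alphabets up to a factor $1+p$. In the dense regime, it cubes the relative gap to the Gaussian mechanism. Determining the corresponding tradeoff for compressors that couple the coordinates is a natural next step.

## A. Proofs of Theoretical Results

If $J(W)<\infty$, a countable mixture over a dense set of inputs dominates every $W_x$. Let $\psi_x$ be the square root of the density of $W_x$, viewed in the corresponding $L^2$ space, and let $Y$ denote multiplication by the output $y$. When $J(W)\le\sigma^{-2}$ and $V(W)<\infty$,
$$\|\psi_x\|=1,\quad \langle\psi_x,Y\psi_x\rangle=x,\quad \|(Y-x)\psi_x\|^2\le V(W),\quad \|\psi_x-\psi_z\|\le\frac{|x-z|}{2\sigma}.$$

Let $\phi$ be the standard normal density. The Hermite polynomials satisfy $e^{xy-x^2/2}=\sum_n\mathrm{He}_n(y)x^n/n!$ and $\int\mathrm{He}_m\mathrm{He}_n\phi=n!\,\mathbf 1_{m=n}$. We use two classical facts about Gauss quadrature (Szegő, 1975).

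- **(Q1)** Let a linear functional on polynomials of degree at most $2n-1$ be positive on the square of every nonzero polynomial of degree less than $n$. Then it is integration against a positive measure with $n$ atoms, whose nodes and weights depend continuously on the functional.
- **(Q2)** For Gaussian expectation, this measure $\nu_n$ is symmetric and is supported on the zeros of $\mathrm{He}_n$. By Markov's remainder formula, none of its even moments exceeds the corresponding Gaussian moment.

### A.1 Proof of Theorem 1

(i) Let $f_\lambda(t)=\frac{t^\lambda-1-\lambda(t-1)}{\lambda(\lambda-1)}$. Then $f_\lambda(1)=f_\lambda'(1)=0$, $f_\lambda''(t)=t^{\lambda-2}$, and $f_{1/2}(t)=2(\sqrt t-1)^2$. Hence $f_\lambda\le e^{(\lambda-1/2)\varepsilon}f_{1/2}$ on $(0,e^\varepsilon]$. For $L=dW_x/dW_z$, the divergence in one coordinate is
$$\frac{\ln\big(1+\lambda(\lambda-1)\mathbb E_zf_\lambda(L)\big)}{\lambda-1}\le2\lambda e^{(\lambda-1/2)\varepsilon}\,\mathsf H^2(W_x,W_z).$$
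Now use $\mathsf H^2\le\Delta^2/(4\sigma^2)$ and sum over coordinates.

(ii) Let $\bar W$ be the average of $W_x$ over uniform $x$. It has mean zero and charges every symbol in use. Draw from $(1-\delta)W_x+\delta\bar W$ and divide the result by $1-\delta$. This preserves unbiasedness, the density bound and the number of symbols. It does not increase $J$, being a post-processing, and the variance tends to $V(W)$ as $\delta\to0$.

For fixed $\delta$, all probabilities are Lipschitz and bounded below. The log-likelihood ratio $\ell_i$ of coordinate $i$ is therefore $O(\Delta)$. Under the null hypothesis, $\mathbb E(e^{\ell_i/2}-1)^2=\mathsf H_i^2$ and $\mathbb Ee^{\ell_i}=1$. So $\ell_i$ has mean $-(2+o(1))\mathsf H_i^2$ and variance $(4+o(1))\mathsf H_i^2$, uniformly in $i$. Under the alternative, the mean changes sign.

Every subsequence has a further one along which $4\sum_i\mathsf H_i^2\to m^2\le\mu^2$. Along it, $\sum_i\ell_i$ converges to $N(\mp m^2/2,m^2)$ under the two hypotheses. By the Neyman–Pearson lemma, the tradeoff function converges to $G_m\ge G_\mu$.

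(iii) The identity $\sqrt{uv}=\frac14\int_0^\infty\min(tu,v)\,t^{-3/2}dt$ gives
$$\int\sqrt{dP\,dQ}=\frac14\int_0^\infty\inf_\alpha\big[t\alpha+T(P,Q)(\alpha)\big]\,t^{-3/2}dt .$$
Tradeoff functions are monotone and $G_\mu$ is continuous, so the hypothesis gives $T(P_d,Q_d)\ge G_\mu-o(1)$ uniformly. Take any inputs $x_d,z_d$ at distance at most $\Delta$ and use them in all coordinates. By Fatou's lemma,
$$\liminf\Big(1-\tfrac12\mathsf H^2\big(W^{(d)}_{x_d},W^{(d)}_{z_d}\big)\Big)^d\ge e^{-\mu^2/8}.$$
Thus $\mathsf H\le(1+o(1))\Delta/(2\sigma)$, uniformly over such pairs. By the triangle inequality,
$$\mathsf H(W^{(d)}_x,W^{(d)}_z)\le(1+o(1))\frac{|x-z|+\Delta}{2\sigma}\quad\text{for all }x,z.$$

Pass to a subsequence with $V(W^{(d)})\to v$. By tightness, a further subsequence converges weakly at a countable dense set of inputs, and hence at all inputs by the last display. Means are preserved by uniform integrability. Variance and Hellinger distance are weakly lower semicontinuous, and the mass at $0$ is upper semicontinuous. In the $k$-symbol case we may also assume that each symbol converges in $[-\infty,\infty]$. The limit is then supported on the finite limit points. ∎

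### A.2 Proof of Theorem 2

*Lower bound.* Let $\varphi_\pm=\psi_{\pm c}\mathbf 1_{y\ne0}$, $u=(\varphi_++\varphi_-)/2$ and $v=(\varphi_+-\varphi_-)/2$. Then
$$\|u\|^2+\|v\|^2\le p,\qquad \|Yu\|^2+\|Yv\|^2\le V(W)+c^2,\qquad \|v\|^2\le\frac{c^2}{4\sigma^2}.$$
Unbiasedness at $\pm c$ gives $\langle Yu,v\rangle=\langle u,Yv\rangle=c/2$. Apply Cauchy–Schwarz to both inner products. With $t=\|v\|^2$,
$$V(W)+c^2\ge\frac{c^2}4\Big(\frac1t+\frac1{p-t}\Big).$$
Over the permitted $t$, the right side is smallest at $t=\min\{p/2,c^2/(4\sigma^2)\}$, where it equals $F(\sigma^2)$.

*Upper bound.* The definition of $D$ gives $\varrho^2\ge\sigma^2+c^2$. Put $\omega=\frac12\arcsin(x/\varrho)$, so that $\sin^2\omega\le D$ with equality at $x=\pm c$. The square roots of the probabilities of $B,0,-B$ in (2) are
$$\Big(\frac{\sqrt q\cos\omega+\sin\omega}{\sqrt2},\ \ \sqrt{1-q}\,\cos\omega,\ \ \frac{\sqrt q\cos\omega-\sin\omega}{\sqrt2}\Big).$$
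These entries are nonnegative because $q\cos^2\omega\ge p-D\ge D$. The vector moves along a great circle with unit speed in $\omega$. Since $d\omega/dx=1/(2\sqrt{\varrho^2-x^2})\le1/(2\sigma)$, we have $J\le\sigma^{-2}$.

The mean is $B\sqrt q\sin2\omega=x$. With $t=\sin^2\omega$, the probability of a nonzero output is $q+(1-q)t\le p$. The variance is
$$\varrho^2\Big[1+\frac{1-q}{q}\,t-4t(1-t)\Big],$$
which increases in $t$ because $q\le p\le1/5$. Therefore
$$V+c^2=B^2p=\frac{c^2p}{4D(p-D)}=F\Big(\frac{c^2}{4D}\Big).$$
If $D=p/2$, this equals $\tau^2$, the minimum of $F$. Otherwise
$$\frac{c^2}{4D}=\frac12\Big(\sigma^2+c^2+\sigma\sqrt{\sigma^2+c^2}\Big)\le\sigma^2+\frac34c^2 .$$
Finally, the two bounds differ by at most $\frac34c^2\le p(\tau^2-c^2)\le pV^*(p)$. ∎

### A.3 Proof of Theorem 3

From now on $\sigma=1$ and $c=r$. We first prove two lemmas, which are also used for Theorems 4 and 5. Let
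$$K(x,z)=\langle\psi_x,\psi_z\rangle,\qquad K_0(x,z)=e^{-(x-z)^2/8}.$$
Here $K_0$ is the kernel of the Gaussian family $N(x,1)$. For any points $x_i$ and real numbers $a_i$,
$$\sum_{i,j}a_ia_jK_0(x_i,x_j)=\sum_{l\ge0}\frac1{l!}\Big(\sum_ia_ie^{-x_i^2/8}(x_i/2)^l\Big)^2. \tag{4}$$

**Lemma 1 (Stability).** *Let $J(W)\le1$ and $V(W)\le1+\eta$. For almost every $x$, the vector $e_x=2\psi_x'-(Y-x)\psi_x$ exists, is orthogonal to $\psi_x$, and satisfies $\|e_x\|^2\le\eta$. The function $R(x,z)=\langle e_x,\psi_z\rangle$ satisfies*
$$|R(x,z)|\le2\eta|x-z|+\tfrac12\sqrt\eta\,(x-z)^2. \tag{5}$$
*Whenever $m\pm u\in[-r,r]$,*
$$(K-K_0)(m+u,m-u)=\frac12\int_0^ue^{(v^2-u^2)/2}\big[R(m+v,m-v)-R(m-v,m+v)\big]dv. \tag{6}$$
*Consequently, for $u>0$,*
$$|(K-K_0)(m+u,m-u)|\le\min\Big\{\sqrt\eta\,u,\ \ \frac{2\sqrt\eta}u,\ \ 2\eta u^2+\tfrac23\sqrt\eta\,u^3\Big\}. \tag{7}$$

*Proof.* Put $Z_x=(Y-x)\psi_x$. For every real $m$,
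$$\langle\psi_x-\psi_z,(Y-m)(\psi_x+\psi_z)\rangle=x-z. \tag{8}$$
A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. At a point $x$ of differentiability, take $m=x$, divide (8) by $x-z$, and let $z\to x$. The vectors $(Y-x)\psi_z$ are bounded and converge weakly to $Z_x$, as one sees by testing against functions of bounded support. Hence $\langle2\psi_x',Z_x\rangle=1$. Since $\|2\psi'_x\|\le1$ and $\|Z_x\|^2\le1+\eta$, we obtain
$$\|Z_x\|\ge1,\qquad\|e_x\|^2\le\eta,\qquad|\langle e_x,Z_x\rangle|=\|Z_x\|^2-1\le\eta .$$
Both $\psi'_x$ and $Z_x$ are orthogonal to $\psi_x$, so $e_x$ is too.

Next let $x=m+u$ and $z=m-u$ be arbitrary distinct inputs. By (8), $\|(Y-m)(\psi_x+\psi_z)\|\ge2$. Each of $(Y-m)\psi_x$ and $(Y-m)\psi_z$ has squared norm at most $1+\eta+u^2$. The parallelogram law gives $\|(Y-m)(\psi_x-\psi_z)\|^2\le4(\eta+u^2)$. Since $Z_x-Z_z=(Y-m)(\psi_x-\psi_z)-u(\psi_x+\psi_z)$,
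$$\|Z_x-Z_z\|\le2\sqrt\eta+2|x-z| .$$
Inserting these estimates into
$$R(x,z)=\frac12\int_x^z\langle e_x,\ Z_x+(Z_w-Z_x)+e_w\rangle\,dw$$
proves (5).

Finally, $\langle Z_x,\psi_z\rangle-\langle\psi_x,Z_z\rangle=-2uK(x,z)$. So for almost every $u$,
$$\frac d{du}K(m+u,m-u)=-uK(x,z)+\tfrac12\big[R(x,z)-R(z,x)\big].$$
Solving with $K(m,m)=1$ gives (6). The first two bounds in (7) follow from $|R|\le\sqrt\eta$ and $v^2-u^2\le-u(u-v)$. The third follows from (5). ∎

**Lemma 2 (Variance Correction).** *Let $\nu$ be a positive measure with finite support, and put*
$$U(x)=\int e^{xy-x^2/2}\,\nu(dy),\qquad \delta_n=\sup_{|x|\le r}|(U-1)^{(n)}(x)| .$$
*Suppose that $\delta_5,\delta_6\le C_0$ and that $\delta=\max_{n\le4}\delta_n$ is sufficiently small in terms of $C_0$. Then there is a compressor with $W_x(dy)=(1+O(\sqrt\delta))\,e^{xy-x^2/2}\nu(dy)$, variance identically $1$, and*
$$\sqrt{J(W)-1}\le\Big(\frac1{\sqrt2}+O(\sqrt\delta)\Big)\delta_3+O(\delta_0+\delta_1+\delta_2).$$
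*The implied constants depend only on $C_0$.*

Multiplying inputs and outputs by $\sqrt{J(W)}\ge1$, and restricting to $[-r,r]$, then gives a compressor with $J\le1$ and excess $J(W)-1$. We use this rescaling without further comment.

*Proof.* Let $u_x(dy)=e^{xy-x^2/2}\nu(dy)$ and $t=y-x$. Then $\partial_xu_x=t\,u_x$ and $\int\mathrm{He}_n(t)\,du_x=U^{(n)}(x)$. Under $u_x$, the moments of $t$ through order four are thus within $O(\delta)$ of the Gaussian ones, and the sixth moment is bounded.

Let $N=\delta^{-1/4}$. Choose a smooth odd function $\theta$ with $\theta(t)=t$ on $[-N,N]$, $|\theta|\le2N$, and $0\le\theta'\le1$. Put $s_j=\mathrm{He}_j\circ\theta$ and
$$W_x=(1+g_x)\,u_x,\qquad g_x(y)=\sum_{j=0}^2a_j(x)\,s_j(y-x).$$
This measure has mass $1$, mean $x$ and variance $1$ exactly when
$$\Gamma a=-(U-1,\,U',\,U'')^{\mathsf T},\qquad \Gamma_{ij}(x)=\int\mathrm{He}_i(t)\,s_j(t)\,du_x\quad(0\le i,j\le2).$$
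The moment bounds give $\Gamma=\operatorname{diag}(1,1,2)+O(\delta+N^{-2})$ and $\Gamma'=O(1)$. With $\delta_*=\delta_0+\delta_1+\delta_2$, the solution therefore satisfies
$$a=O(\delta_*),\qquad a'=\big(0,0,-\tfrac12U'''\big)^{\mathsf T}+O(\sqrt\delta\,\delta_3+\delta_*).$$
In particular $|g_x|=O(\delta N^2)=O(\sqrt\delta)$, so $W_x$ is positive.

Its score is $S=t+\partial_xg_x/(1+g_x)$. Unbiasedness gives $\mathbb E_x[St]=1$, and $\mathbb E_xt^2=1$ by construction. Hence
$$\mathbb E_xS^2-1=\mathbb E_x(S-t)^2=\int\frac{(\partial_xg_x)^2}{1+g_x}\,du_x .$$
Here $\partial_xg_x=\sum_j(a_j'\,s_j-a_j\,s_j')$. In $L^2(u_x)$, all $s_j$ and $s_j'$ have bounded norm, and $\|s_2\|=\sqrt2+O(\sqrt\delta)$. The claim follows. ∎

With these lemmas in place, we turn to Theorem 3.

*Upper bound.* Let $T_n$ be the Chebyshev polynomial of degree $n$. Define a polynomial $P$ by
$$P(0)=P'(0)=P''(0)=0,\qquad P'''=-\sqrt2\,\gamma_k\,T_{2k-3}.$$
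It has degree $2k$, and $P^{(2k)}=-k!$. Consider the linear functional
$$\mathrm{He}_n\mapsto\mathbf 1_{n=0}+r^{2k-n}P^{(n)}(0),\qquad 0\le n\le2k-1 .$$
It tends to Gaussian expectation as $r\to0$. By (Q1), for small $r$ it is represented by a measure $\nu$ with $k$ atoms, whose nodes and weights tend to those of $\nu_k$.

The polynomial $\mathrm{He}_{2k}-\mathrm{He}_k^2$ has degree less than $2k$, and $\mathrm{He}_k$ vanishes on the nodes of $\nu_k$. Therefore $\int\mathrm{He}_{2k}\,d\nu_k=-k!$. Since $U(x)=\sum_n\frac{x^n}{n!}\int\mathrm{He}_n\,d\nu$,
$$U(x)=1+r^{2k}P(x/r)+o(r^{2k})$$
uniformly for complex $|x|\le2r$. Cauchy's estimates give $\delta_n=O(r^{2k-n})$ for $n\le6$, and $\delta_3=(\sqrt2\gamma_k+o(1))r^{2k-3}$. Lemma 2 now yields $\eta_k(r)\le(\gamma_k^2+o(1))r^{4k-6}$.

*Lower bound.* Fix $\gamma>0$. Suppose that along a sequence $r\to0$ there are $k$-symbol compressors with $J\le1$ and $V\le1+\eta$, where $\eta=\gamma^2r^{4k-6}$. We show that $\gamma\ge\gamma_k$. By (7), uniformly on $[-r,r]^2$,
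$$K-K_0=O(r^{2k})=O(r^6). \tag{9}$$

*Step 1: the shape of $R$.* Let $\Pi(z)=\pi_0+\pi_1z+\pi_2z^2$ interpolate $\psi_z$ at $-r,0,r$. The vector $\psi_z-\Pi(z)$ is a combination of four values of $\psi$ with bounded coefficients. By (9), its squared norm is within $O(r^6)$ of the same quantity for the smooth Gaussian curve
$$\psi_z^G=\sqrt\phi\,e^{zy/2-z^2/4}=\sqrt\phi\,\Big(1+\frac z2\mathrm{He}_1+\frac{z^2}8(\mathrm{He}_2-1)+\cdots\Big).$$
So $\|\psi_z-\Pi(z)\|=O(r^3)$.

Similarly, $\pi_j$ is a combination of values of $\psi$ with coefficients $O(r^{-j})$. By (9), the Gram matrix of $\pi_0,\pi_1,\pi_2$ converges to that of the three displayed Taylor coefficients. In particular, $\|\pi_2+\pi_0/8\|\to\sqrt2/8$. Since $e_x\perp\psi_x$ and $\|\pi_0-\psi_x\|\le r/2$,
$$|\langle e_x,\pi_2\rangle|\le(\sqrt2/8+o(1))\sqrt\eta . \tag{10}$$

Expanding $\Pi$ around $x$ gives
$$R(x,z)=\alpha_x+\beta_x(z-x)+\langle e_x,\pi_2\rangle(z-x)^2+O(\sqrt\eta\,r^3).$$
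Taking $z=x$ shows that $\alpha_x=O(\sqrt\eta\,r^3)$. Taking $|z-x|=r^{3/2}$, and using (5) and $\sqrt\eta=O(r^3)$, shows that $\beta_x=O(\sqrt\eta\,r^{3/2})$. Therefore
$$R(x,z)=\langle e_x,\pi_2\rangle(z-x)^2+O(\sqrt\eta\,r^{5/2}). \tag{11}$$

*Step 2: the limiting kernel.* On $[-1,1]$ define $f_r(\xi)=8r^{3-2k}\langle e_{r\xi},\pi_2\rangle$. By (10), a subsequence converges weak-star in $L^\infty$ to a function $f$ with $\|f\|_\infty\le\sqrt2\gamma$. By (6) and (11), for $\xi=m+u$ and $\zeta=m-u$,
$$r^{-2k}(K-K_0)(r\xi,r\zeta)\to E(\xi,\zeta):=\frac14\int_0^uv^2\,[f(m+v)-f(m-v)]\,dv .$$
Let $\Omega$ be a third antiderivative of $f$. Integration by parts gives
$$E(\xi,\zeta)=-\Omega\Big(\frac{\xi+\zeta}2\Big)+L(\xi,\zeta)+L(\zeta,\xi), \tag{12}$$
where
$$L(\xi,\zeta)=\frac{(\xi-\zeta)^2}{16}\Omega''(\xi)-\frac{\xi-\zeta}4\Omega'(\xi)+\frac12\Omega(\xi).$$
Note that $L$ is a polynomial of degree at most two in its second argument.

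*Step 3: the rank constraint.* Fix $h>0$ and points $\xi_j=\xi_0+jh\in[-1,1]$ for $0\le j\le k$. The vectors $\psi_{r\xi_j}$ lie in a space of dimension at most $k$. So there is a unit vector $a$ with $\sum_ja_j\psi_{r\xi_j}=0$. Pass to a subsequence along which $a$ converges. By (4),
$$\sum_{l\ge0}\frac{r^{2l-2k}}{4^l\,l!}\Big(\sum_ja_je^{-r^2\xi_j^2/8}\xi_j^l\Big)^2=-\sum_{i,j}a_ia_jE(\xi_i,\xi_j)+o(1).$$
The right side is bounded. Hence the limit of $a$ annihilates all polynomials of degree less than $k$, and is a nonzero multiple of $\big((-1)^{k-j}\binom kj\big)_j$. Since $k\ge3$, it annihilates both $L$ terms in (12). Keeping only the term $l=k$ on the left gives
$$k!\,(h/2)^{2k}\le\sum_{i=0}^{2k}(-1)^i\binom{2k}i\,\Omega(\xi_0+ih/2).$$
This holds for all admissible $\xi_0$ and $h$. Letting $h\to0$ gives $f^{(n)}=\Omega^{(2k)}\ge k!$ in the sense of distributions, where $n=2k-3$.

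Suppose first that $f$ is smooth. Its divided difference at the $n+1$ extremal points of $T_n$ is then at least $k!/n!$. The weights of this divided difference alternate in sign, so their absolute values sum to the leading coefficient $2^{n-1}$ of $T_n$. Thus
$$\|f\|_\infty\ge\frac{k!}{n!\,2^{n-1}}=\sqrt2\,\gamma_k .$$
For general $f$, apply the same argument to mollifications on intervals increasing to $(-1,1)$. Hence $\gamma\ge\gamma_k$. ∎

### A.4 Proof of Theorem 4

We prove four estimates, with absolute implied constants. For the first two, take any $k$-symbol compressor with $J\le1$ and $V\le1+\eta$, and regard $K$ and $K_0$ as matrices on a grid.

*(a) Lower bound for $k\ge r\ge1$.* Use $n=\lceil k+r\rceil+1$ equally spaced points in $[-r,r]$, with spacing $h=2r/(n-1)\le1$. We have
$$K_0(x,z)=\sqrt{2/\pi}\int e^{i(x-z)t}e^{-2t^2}dt .$$
Restricting the associated quadratic form to $|t|\le\pi/h$ and applying Parseval's identity gives $K_0\succeq h^{-1}e^{-2\pi^2/h^2}I$. The null space of $K$ has dimension at least $n-k\ge r$, so
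$$\|K-K_0\|_F^2\ge r\,h^{-2}e^{-4\pi^2/h^2}.$$
On the other hand, (7) gives
$$\|K-K_0\|_F^2\le2n\eta\sum_{j\ge1}\min\Big\{\frac{jh}2,\frac4{jh}\Big\}^2=O(\eta n/h)=O(\eta\,r\,h^{-2}).$$
Consequently,
$$\ln(1/\eta_k)\le\pi^2(k/r+2)^2+O(1). \tag{13}$$

*(b) Lower bound for $k\ge r^2$.* Use the points $-r+2rj/k$ for $0\le j\le k$. With $\beta=r^2/k^2$ and $t_i=e^{\beta i}\in[1,e]$,
$$(K_0)_{ij}=e^{-\beta i^2/2}\;t_i^{\,j}\;e^{-\beta j^2/2}.$$
The entries of the inverse of $(t_i^{\,j})$ are the coefficients of the Lagrange polynomials for the nodes $t_i$. Since $|t_i-t_j|\ge\beta|i-j|$, the coefficients of the $i$-th polynomial have absolute value at most
$$\frac{(1+e)^k}{\beta^k\,i!\,(k-i)!}\le e^{O(k)}(k/r^2)^k .$$
The two diagonal factors contribute at most $e^{r^2}\le e^k$. Hence $\|K_0^{-1}\|\le e^{O(k)}(k/r^2)^k$. Since $K$ is singular, (7) gives $\|K_0^{-1}\|^{-1}\le\|K-K_0\|\le(k+1)\sqrt{2\eta}$. Thus
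$$\ln(1/\eta_k)\le2k\ln(k/r^2)+O(k). \tag{14}$$

*(c) A lattice construction.* Let $\ell>0$ solve $\ell(r+\ell)=\pi k$, and put $h=2\pi/\ell$. Divide $[-r-\ell,r+\ell]$ into $k$ cells of length $h$, with midpoints $y_j$. Let $\nu$ give mass $h\phi(y_j)$ to $y_j$, so that $U(x)=h\sum_j\phi(y_j-x)$. By Poisson summation, the same sum over the entire lattice is
$$1+2\sum_{m\ge1}e^{-m^2\ell^2/2}\cos\big(m\ell(x-y_1)\big).$$
The omitted lattice points are at distance at least $\ell$ from $[-r,r]$. For large $\ell$, it follows that $\delta_n=O(\ell^6e^{-\ell^2/2})$ for all $n\le6$. Lemma 2 gives
$$\ln(1/\eta_k)\ge\ell^2-O(\ln\ell). \tag{15}$$

*(d) A quadrature construction.* Take $\nu=\nu_k$. By (Q2), for complex $z$,
$$|U(z)-1|\le e^{|z|^2/2}\sum_{n\ge k}\frac{(|z|^2/2)^n}{n!}\le e^{|z|^2}\frac{(|z|^2/2)^k}{k!}.$$
Let $k\ge r^2$. Cauchy's estimates on discs of radius $r$, together with $r^{-n}\le(k/r^2)^3$, give $\delta_n\le e^{O(k)}(r^2/k)^{k-3}$ for $n\le6$. If $k\ge6$ and $k\ge C_1r^2$ for a large constant $C_1$, Lemma 2 applies and gives
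$$\ln(1/\eta_k)\ge(2k-6)\ln(k/r^2)-O(k). \tag{16}$$

It remains to combine these estimates. The upper bound on $\ln(1/\eta_k)$ follows from (13) when $k\le r^2$, and from (14) otherwise. The lower bound follows from (16) when $k\ge C_1r^2$. When $k<C_1r^2$, we have $\ell=\Theta(k/r)$, so (15) applies once $C$ is large.

If $k/r\to\infty$ and $k/r^2\to0$, then $\ell\sim\pi k/r$, and (13) and (15) agree to leading order. If $k/(1+r^2)\to\infty$, then (14) and (16) do. ∎

### A.5 Proof of Theorem 5

Let $n=2j+2$, so that $4n-6=8j+2$. Put $\kappa_m=\sum_{l\le m}\mathrm{He}_l(0)^2/l!$. The odd terms vanish, and $\mathrm{He}_{2i}(0)^2/(2i)!=(2i-1)!!/(2i)!!$. By induction,
$$\kappa_{2i}=\kappa_{2i+1}=\frac1{1-p_i}.$$

*Upper bound.* For $j=0$, use (1). For $j\ge1$, choose $w\in(1-p,\,1-p_j)$. By Cauchy–Schwarz in the Hermite basis, every polynomial $g$ of degree less than $n$ satisfies $g(0)^2\le\kappa_{n-1}\int g^2\phi$. Since $w\kappa_{n-1}<1$, the functional $g\mapsto\int g\phi-w\,g(0)$ satisfies (Q1).

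Adding an atom of mass $w$ at $0$ to its quadrature gives a finitely supported measure $\nu$. This measure has the Gaussian moments through order $2n-1$, so $\delta_i=O(r^{2n-i})$ for $i\le6$. Lemma 2 gives excess $O(r^{4n-6})$. It also gives $W_x(\{0\})\ge(1-o(1))w>1-p$ for small $r$.

*Lower bound.* Suppose that along a sequence $r\to0$ there are compressors of density $p$ with $J\le1$ and excess $\eta=o(r^{4n-6})$. Since $n\ge2$, (7) gives $K-K_0=o(r^{2n})$.

Let $\chi(x)=\sqrt{W_x(\{0\})}$. This is the component of $\psi_x$ along the normalized indicator of $\{0\}$, a vector that $Y$ annihilates. Lemma 1 therefore gives $|2\chi'+x\chi|\le\sqrt\eta$ almost everywhere. Hence
$$\chi(x)=\chi(0)e^{-x^2/4}+O(r\sqrt\eta)=\chi(0)e^{-x^2/4}+o(r^n).$$

Fix distinct $\xi_0,\dots,\xi_n\in[-1,1]$, put $x_i=r\xi_i$, and solve
$$\sum_ia_ie^{-x_i^2/8}(x_i/2)^l=r^n\,\mathrm{He}_l(0),\qquad0\le l\le n .$$
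After dividing equation $l$ by $r^l$, this is a fixed Vandermonde system in the unknowns $a_ie^{-x_i^2/8}$, with a bounded right side. So the $a_i$ are bounded. By (4) and $K-K_0=o(r^{2n})$,
$$\Big\|\sum_ia_i\psi_{x_i}\Big\|^2=r^{2n}(\kappa_n+o(1)).$$
The expansion $e^{-x^2/4}=e^{-x^2/8}\sum_l\mathrm{He}_l(0)(x/2)^l/l!$ gives
$$\sum_ia_i\chi(x_i)=r^n\big(\chi(0)\kappa_n+o(1)\big).$$
A component of a vector is at most its norm, and $\chi(0)^2\ge1-p$. Therefore $(1-p)\kappa_n\le1$. This says that $p\ge p_{j+1}$, a contradiction. ∎
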